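# Mean-Square Stabilization Through a Fixed Energy Limiter: The Exact Harvested-Power Threshold under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor that transmits a plant state in analog form must clip it, and the clipping range is normally adapted to make saturation rare. We ask how much power is lost if the range is never adapted, so that a large state is reported only through its direction. In the fast-sampling limit, none is lost. Let $a_1\ge\dots\ge a_K$ be the positive parts of the real parts of the plant poles, and put
$$P^*=\max_{1\le k\le K}\,(1+2/k)(a_1+\dots+a_k).$$
If the normalized mean harvested power exceeds $P^*$, a fixed radial limiter with no coding and no feedback link permits mean-square stabilization for all sufficiently short slots. Below $P^*$, every sensor that does not know the current fading realization fails, even with coding, output feedback and an infinite battery. We assume a controllable plant with unconstrained inputs, nonsingular plant noise with a finite third moment, i.i.d. harvests, and i.i.d. MIMO fading with isotropic second moment. The controller knows the effective channel. It probes the limiter by steering a reweighted geometric median of its posterior to the origin.

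## I. Introduction

In a networked control system (NCS) powered by energy harvesting, the sensor can never spend more than its battery holds. Cai and Lau [1] reconcile this constraint with analog MIMO transmission by placing a radial *energy limiter* before the precoder. They adapt its range in every slot, and their estimator discards saturated samples. A saturated sample, however, still carries the direction $x/|x|$. This suggests freezing the range and asking what the saturated samples alone can achieve.

Range adaptation is the standard remedy for unbounded states in quantized control [2]–[4]. Under an *average* power constraint, unclipped linear transmission needs power $\sum_i a_i$ in continuous time [5]. Under hard constraints, moment stability is governed by error exponents [6], [7], and the schemes in those works use elaborate encoders. Stability tests for harvesting sensors with packet transmission appear in [8]. For sensors that cannot be designed, [9] relates stabilizability to the information rate of the observations, and [10] localizes a disturbance-free unstable system by probing a one-bit sensor.

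The closest method is Horstein's median bisection [11], analyzed in [12], [13] and extended to direction queries on graphs in [14]. The error bound of [12] decays at the cutoff rate, which is one half of capacity at low SNR. The mean-square threshold requires two thirds of capacity even for a scalar plant. A vector plant adds a further difficulty, since a radial limiter cannot be told which mode to report. We know of no earlier exact moment threshold for stabilization from noisy directions. Our contributions are as follows.

- **Sufficiency of a fixed limiter.** Any power above $P^*$ suffices for short enough slots, for every pole pattern and Jordan structure (Theorem 2). This is the main result.
- **Search from noisy directions.** We give a strategy that contracts the posterior third moment of a linearly moving target (Theorem 1).
- **A matching converse.** No sensor without current channel knowledge works below $P^*$ (Theorem 3). This part adapts Arıkan's guessing argument [15].

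The use of Rényi sums to bound ranked lists also comes from [15]. Covering by singular values follows Douady and Oesterlé [16].

*Notation:* $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms. We write $\mathrm{dir}(v)=v/|v|$, with $\mathrm{dir}(0)=0$. The diameter of a set $S$ is $\sigma(S)$.

## II. System Model

### A. MIMO Plant Model

Fix $A\in\mathbb R^{K\times K}$. With slot length $\tau$, the plant is
$$x(n+1)=e^{\tau A}x(n)+B_\tau u(n)+w(n).\tag{1}$$

**Assumption 1 (Plant).** The pair $(e^{\tau A},B_\tau)$ is controllable, and $u$ is unconstrained. The $w(n)$ are i.i.d., and their law has a nonzero absolutely continuous part. Both $w(0)$ and $x(0)$ have finite third moments.

Let $a_1\ge\dots\ge a_K$ be the numbers $\max(\mathrm{Re}\,\lambda_i(A),0)$. We use Yamamoto's theorem [17]: if $d_i(t)$ is the $i$-th largest singular value of $e^{tA}$, then $t^{-1}\log d_i(t)$ tends to the $i$-th largest real part of an eigenvalue.

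### B. Wireless Channel and Energy Queue Model

The controller receives $y(n)=H(n)s(n)+z(n)$, where $s(n)\in\mathbb C^{N_s}$, $K\le 2N_s$, and the $z(n)$ are i.i.d. $\mathcal{CN}(0,I)$. The battery has capacity $\theta\in(0,\infty]$ and a fixed finite initial charge. It obeys
$$|s(n)|^2\le E(n),\qquad E(n+1)=\min\{E(n)-|s(n)|^2+\tau\alpha(n),\theta\}.\tag{2}$$

**Assumption 2 (Channel and Harvest).** The sequences $H(n)$ and $\alpha(n)\ge0$ are i.i.d., with laws that do not depend on $\tau$. They satisfy $\mathbb E[H^HH]=I$ and $P=\mathbb E\alpha<\infty$. The quantities $x(0),w,z,H,\alpha$ are mutually independent. The controller observes $y,H,\alpha$ causally and may randomize.

### C. Fixed Energy Limiter at the Sensor

Fix $L>0$ and a matrix $F$ with $\mathrm{Re}(F^HF)=I_K$. The sensor sends
$$s(n)=\sqrt{\min\{\tau\alpha(n-1),\theta\}}\;F\,\frac{x(n)}{\max\{L,|x(n)|\}},\tag{3}$$
with $s(0)=0$. This is the limiter of [1] with a constant range, and it always satisfies (2). The sensor needs no knowledge of the plant model, the channel or the controller.

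**Definition 1 (Stability).** The NCS is stable if $\sup_n\mathbb E|x(n)|^2<\infty$.

> **Challenge:** Large states must be located from their directions alone, with no loss of error exponent.

## III. Direction-Only Search and Its Lyapunov Drift

In Sections III and IV we assume $P>P^*$ and rescale time so that $P=1$. Let $a(s)$ interpolate $a(k)=a_1+\dots+a_k$ linearly. The function $(1+2/s)a(s)$ is convex between consecutive integers. Hence some $\delta\in(0,1)$ satisfies
$$a(s)/s\le 1/(s+2)-\delta,\qquad 1\le s\le K.\tag{4}$$

By moving the plant, the controller chooses the point from which directions are measured. This leads to the following problem.

**Problem 1 (Direction-Only Search).** A target moves as $e^{tA}\xi$, where $\xi$ has a finite prior measure $\nu$. At times $t=0,\Delta,\dots,T-\Delta$, choose a query $c$ and observe
$$Y=\sqrt{2\Delta}\,U(e^{tA}\xi-c)+Z,\qquad U(v)=\frac1\Delta\int_0^\Delta\mathrm{dir}(e^{sA}v)\,ds,$$
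with fresh $Z\sim\mathcal N(0,I_K)$. Then estimate $e^{TA}\xi$.

Expectations in the analysis of Problem 1 are under the reference law in which the $Y$'s are independent standard Gaussians. Let $\nu_t$ be the unnormalized posterior of the current position. It is obtained by multiplying $\nu$ by the likelihood ratios $\exp(\sqrt{2\Delta}\,U\cdot Y-\Delta|U|^2)$ and transporting it by the flow. **All sets and marked points move with the flow.** The mass $m(S)=\nu_t(S)$ of a set is then a martingale.

We build potentials from three kinds of object.

- A *factor* $f$ is a positive multiple of $(\sum_i m_i^\gamma)^{1/\gamma}$, where $0<\gamma\le1$ and the $m_i$ are masses of disjoint sets called *cells*. A single mass is a factor.
- A *term* is $\mathsf T=\text{const}\cdot\prod_f f^{\beta_f}$, with $\beta_f\ge0$ and $\sum_f\beta_f=1$.
- A finite family of terms has the smoothed maximum $\Psi=(\sum\mathsf T^\varepsilon)^{1/\varepsilon}$, where $0<\varepsilon<1$.

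All three are concave and nondecreasing in the masses.

Put $w_{\mathsf T}=\mathsf T^\varepsilon/\Psi^\varepsilon$. Within a factor put $p_i=m_i^\gamma/\sum_l m_l^\gamma$. Given a query $c$, let $u_i$ be the posterior mean of $U(x-c)$ on cell $i$. We allow some cells to be deleted before $Y$ is seen, and write $k_f$ for their total $p$-weight. Define
$$v_f=\sum_ip_iu_i,\qquad g_f=(1-\gamma)\sum_ip_i|u_i|^2+\gamma|v_f|^2+5k_f,$$
and set $v_{\mathsf T}=\sum_f\beta_fv_f$ and $g_{\mathsf T}=\sum_f\beta_fg_f$.

**Lemma 1 (Lyapunov Drift).** Suppose that during one step each term is also multiplied by $e^{\lambda_{\mathsf T}\Delta}$, with $0\le\lambda_{\mathsf T}\le1$. Then, with $v=\sum w_{\mathsf T}v_{\mathsf T}$,
$$\frac{\mathbb E\Psi_{\rm new}}{\Psi}\le1+\Delta\Big(|v|^2-\sum w_{\mathsf T}(g_{\mathsf T}-\lambda_{\mathsf T})+\varepsilon\Big)+O(\Delta^{3/2}).$$
The error is uniform in the numbers of terms and cells.

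*Proof:* See Appendix A.

The harmful quantity $|v|^2$ nearly vanishes at a geometric median of the weighted posterior. The main work is to choose the terms.

## IV. Geometric-Median Probing Solution

Steps of length $\Delta$ are grouped into *rounds* of length $N$. Rounds are grouped into *stages* of length $D$, and $T=JD$. Put
$$b_0=2\|A\|+1,\quad b_1=K(b_0+4),\quad \Lambda=e^{b_0D},\quad \Gamma=\Lambda^{k_0},\quad R=e^{T^2},$$
where $k_0$ is a large absolute constant. We first choose $\varepsilon$ small relative to $\delta$. Next we choose $\Delta\le\varepsilon^2$ so small that $|U-\mathrm{dir}|\le\varepsilon$. Then we take $J$, $N$ and $D$ large, in that order. Ties below are broken by fixed measurable rules.

### A. The Potential and Its Active Terms

For two sets $S,S'$, let $d=d(S,S')=\sigma(S\cup S')$ and define
$$\mu=m(S)\big(\sigma(S)+d/\Gamma\big)d,\qquad \mu'=m(S')\big(\sigma(S')+d/\Gamma\big)d,$$
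$$\Pi(S,S')=\min\big\{(\mu\mu')^{1/2},\ \Gamma^{1/4}\mu^{1/3}\mu'^{2/3},\ \Gamma^{1/4}\mu^{2/3}\mu'^{1/3}\big\}.$$
The prior will be supported in $\{|\xi|\le R\}$. At the start of each stage, the image of this ball is partitioned into $I$ *regions* $Q$. The initial regions are the unit ball and the dyadic shells. The potential is
$$\Phi=\max\Big\{e^{-b_0t}\!\int(1+|x|^2)\,d\nu_t,\ \ \max_Qm(Q)\sigma(Q)^2,\ \ \Lambda^{-6}\max_{Q,Q'}\Pi(Q,Q')\Big\}.\tag{5}$$
The second entry forces likely regions to be small. The third forces them to be close together. The first only keeps scales and locations within crude bounds.

Within a stage, we rescale masses so that the starting total mass is one, and measure lengths in units of $\ell=(\Phi/\nu_t(\mathbb R^K))^{1/2}$. Thus $\Phi=1$. Put $j=\Lambda^{-2}$. Mark a point $z_Q$ in each region. Let $Q_0$ be a heaviest region, with marked point $z_0$. Cut the regions into *parts* $S$ such that, throughout the stage,
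$$\sigma(S)\le\varepsilon\big(\mathrm{dist}(S,z_Q)+j\big)\quad\text{for every region }Q.\tag{6}$$

We create the following terms, each of value at most one. Pairs are labelled so that $\mu\ge\mu'$.

- **Size terms.** Create $m(S)\sigma(S)^2$ whenever it is at least $1/\Lambda$.
- **Unbalanced terms.** Create $\Lambda^{-6}\Gamma^{1/4}\mu^{1/3}\mu'^{2/3}$ whenever $\Pi(S,S')\ge\Lambda^5$ and $\mu>\Gamma^{3/2}\mu'$.
- **Balanced terms.** If $\Pi(S,S')\ge\Lambda^5$ and $\mu\le\Gamma^{3/2}\mu'$, consider the four expressions $\Lambda^{-6}d\,(XX')^{1/2}$. Here $X$ is either $m(S)\sigma(S)$ (*live*) or $m(S)d/\Gamma$ (*frozen*), and likewise $X'$. Create those that are at least $1/\Lambda$.

**Lemma 2 (Geometry of the Terms).** Suppose $I\le\Lambda$. Then (6) can be achieved with $I\cdot O(IT^3)^K$ parts, and the following hold throughout the stage.

(a) The part $S$ of every term lies within $\Gamma^{9/16}$ of $z_0$.

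(b) In an unbalanced term, $\mathrm{dist}(S',z_0)\ge\Gamma^{11/16}$.

(c) A frozen part of a balanced term has diameter at most $\varepsilon^2j$.

(d) In a balanced term, $\sigma(S)+\sigma(S')+j\le3\varepsilon\,\mathrm{dist}(S,S')$.

*Proof:* See Appendix B.

### B. List Refinement

A *list* is a subset of a part, partitioned into at most $M$ cells of diameter at most $\sigma$, where $M\ge1$ is real. Its effective size is $W=\sigma e^{\varphi(\log M)}$. Here $\varphi(0)=0$. The derivative $\varphi'$ equals $1/K$ on $[0,3b_1N]$, rises linearly to $1$ over the next interval of length $(b_1N)^2$, and equals $1$ afterwards.

Each part starts the stage as one list with $M=1$. The expression $m\sigma^\eta$ in a size term ($\eta=2$) or in a live $X$ ($\eta=1$) is replaced by $mW^\eta$. When lists split, we keep one term for each list or pair of lists. All other lengths in the terms are multiplied by $e^{(a_1+\varepsilon)N}$ at the start of each round. For large $N$, they therefore dominate the true lengths at its end.

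In each round, every list is processed as follows.

1. **Refine.** If $M<e^{2b_1N}$, let $l=\lceil\sqrt K(e^{2b_1N}/M)^{1/K}\rceil$ and cut each cell along $l^K$ subcubes. Replace $(M,\sigma)$ by $(Ml^K,\sqrt K\sigma/l)$, which multiplies $W$ by $\sqrt K$. Whether or not the list was refined, if now $\sigma<j$, discard its size term for the rest of the stage.

2. **Cut.** Let $s=1/\varphi'(\log M)$, $b=a_{\lceil s\rceil}$ and $\sigma_1=\sigma e^{(b+\varepsilon)N}$. Cut each cell into at most $\exp(N\sum_i(a_i-b)^+)$ cells whose diameters at the end of the round are at most $\sigma_1$. For large $N$, slicing along the singular directions of $e^{NA}$ does this. Replace $mW^\eta$ by the factor
$$f=\sigma_1^\eta e^{\eta\varphi(\log M)}M^{-\eta/s}\Big(\sum_im_i^\gamma\Big)^{1/\gamma},\qquad\gamma=\frac{s}{s+\eta}.\tag{7}$$

3. **Probe.** Run $N/\Delta$ steps, with queries shared by all lists. At each step, delete the cells within distance $\sigma e^{\|A\|N}/\varepsilon$ of the query.

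4. **Regroup.** Rank the surviving cells by decreasing mass, and put $M_*=\lceil Me^{-b_1N}\rceil$. For $M'=M_*,2M_*,4M_*,\dots$, the cells with ranks in $(M',2M']$ form a list with parameters $(M',\sigma_1)$. The first $M_*$ cells and all deleted cells form the *head* list. In it, cells deleted at the same step are merged. For large $N$ the head admits, and is given, the parameters $(3Me^{-b_1N},\sigma e^{b_0N})$.

The cells at the end of the stage are the regions of the next stage.

### C. The Query Rule

Assign the rates
$$\lambda_{\mathsf T}=\begin{cases}1-\gamma&\text{size term},\\ 2/3&\text{unbalanced term},\\ \tfrac12+\tfrac12\min(\vartheta,\vartheta')&\text{balanced term}.\end{cases}\tag{8}$$
Here $\vartheta=1-\gamma$ for a live factor and $\vartheta=1/2$ for a frozen one. All these rates are at most $3/4$. At time $t$ into a round, form $\Psi$ from the terms multiplied by $e^{-\lambda_{\mathsf T}(N-t)}$.

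Let $\pi$ be the mixture of the cells' normalized posteriors with weights $w_{\mathsf T}\beta_fp_i$. Consider the radii $r=\Gamma^{5/8}\varepsilon^{-3i}$ for $1\le i\le\lceil1/\varepsilon\rceil$. By (6), each part meets at most one of the shells $\{\varepsilon r\le|x-z_0|\le r/\varepsilon\}$. Choose $r$ so that the parts meeting its shell have $\pi$-mass at most $\varepsilon$.

With $\zeta$ uniform on the ball of radius $j$, the query is
$$c=c_0+\zeta,\qquad c_0\in\arg\min_{|c'-z_0|\le r}\ \mathbb E_\zeta\int|x-c'-\zeta|\,d\pi(x).\tag{9}$$
If no nonzero term remains, take $c_0=z_0$. The dither keeps the query off very small parts. The constraint keeps it away from unlikely remote parts.

**Lemma 3 (One Step).** Under (9), $\mathbb E\Psi_{\rm new}\le(1+O(\varepsilon)\Delta)\Psi$.

*Proof:* See Appendix C.

**Lemma 4 (One Stage).** At every stage boundary $I\le\Lambda$. Conditionally on the past, each stage gives $\mathbb E\Phi_{\rm new}\le e^{-\delta D/4}\Phi$.

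*Proof:* See Appendix D.

**Theorem 1 (Contraction from Directions).** Assume (4), and let $\varepsilon_0>0$. There are $\Delta>0$ and arbitrarily large $T$ with the following property. Let $\nu$ be supported in $\{|\xi|\le R\}$, where $R=e^{T^2}$, with mass at most $2$ and $\int|\xi|^3d\nu\le1$. Then Problem 1 has a strategy and an estimate $\hat z$ such that
$$\mathbb E\Big[\nu_T(\mathbb R^K)^{1/3}\Big(\int|x-\hat z|^3d\nu_T\Big)^{2/3}\Big]\le\varepsilon_0.\tag{10}$$
All queries and $\hat z$ have norm at most $R^{1/10}$. Given the past, each query is uniform on a ball of radius at least $1/R$.

*Proof:* See Appendix E.

## V. Stability Analysis

### A. Sufficient Condition

**Theorem 2 (A Fixed Limiter Suffices).** Under Assumptions 1 and 2, let $P>P^*$ and fix any $L,\theta>0$. For all sufficiently small $\tau$, some controller makes the NCS with sensor (3) stable.

*Proof:* See Appendix F.

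### B. Necessary Condition

**Theorem 3 (Converse).** Under Assumptions 1 and 2, let $P<P^*$, $\tau>0$ and $\theta\le\infty$. Allow any sensor obeying (2) that uses the states up to time $n$, the past outputs, channels and harvests, and randomness shared with the controller. Then $\mathbb E|x(n)|^2$ grows at least exponentially under every controller.

*Proof:* See Appendix G.

The two theorems have three consequences.

- *Sensor complexity.* Range adaptation, coding, output feedback and a large battery do not lower the fast-sampling threshold.
- *Price of the energy constraint.* The threshold $P^*$ lies between $1+2/K$ and $3$ times the average-power threshold $\sum_i a_i$.
- *Instability measure.* The product of the unstable eigenvalue moduli does not determine the threshold.

**Example 1.** Regard the two plant matrices of [1] as $e^A$, and sample them faster. For $\mathrm{diag}(1.6,1.1)$, the fastest mode decides and $P^*=3\log1.6\approx1.41$. The other matrix has conjugate eigenvalues and determinant $1.58$. There both modes count and $P^*=2\log1.58\approx0.91$.

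## VI. Conclusion

Under fast sampling, a fixed radial limiter attains the least harvested power at which mean-square stabilization is possible without current channel knowledge at the sensor. The result is a statement about feasibility. The controller is computationally heavy, and we have not optimized the slot length or the resulting second moment. We make no claim of optimality at a fixed slot length, or against sensors that exploit the current fading realization, as the precoder of [1] does.

## Appendix

### A. Proof of Lemma 1

Treat every occurrence of a cell as a separate variable. Deleting a cell lowers $\Psi$ at least as much as multiplying its mass by $e^{-5\Delta}$, so we make that replacement.

As a function of log-masses and log-coefficients, $\log\Psi$ is a composition of averages and two layers of maps $y\mapsto\gamma^{-1}\log\sum e^{\gamma y_i}$, with parameters in $(0,1]$. For $q\le3$, its $q$-th derivative in a direction $h$ is therefore $O(\|h\|_\infty^q)$.

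Along the log-masses, the first derivative is $\sum w_{\mathsf T}h_{\mathsf T}$, where $h_{\mathsf T}=\sum_f\beta_f\sum_ip_ih_i$. The second derivative is
$$\sum_{\mathsf T} w_{\mathsf T}\sum_f\beta_f\gamma_f\mathrm{Var}_p(h)+\varepsilon\,\mathrm{Var}_w(h_{\mathsf T}).$$

The observation changes $\log m_i$ by an amount $h_i$ satisfying
$$|h_i|\le\sqrt{2\Delta}|Y|+\Delta,\qquad h_i=\sqrt{2\Delta}\,u_i\cdot Y+O(\Delta(1+|Y|^2)),\qquad\mathbb Ee^{h_i}=1.$$
Hence, up to $O(\Delta^{3/2})$, we have $\mathbb Eh_i=-\Delta|u_i|^2$ and $\mathbb Eh_ih_l=2\Delta\,u_i\cdot u_l$. Expand $\Psi$ to second order and use
$$\sum p_i|u_i|^2-\gamma\mathrm{Var}_p(u)=(1-\gamma)\sum p_i|u_i|^2+\gamma|v_f|^2.\qquad\blacksquare$$

### B. Proof of Lemma 2

*Construction of the parts.* The first entry of (5) gives $\ell\ge e^{-b_0T/2}$, so all normalized distances are at most $e^{O(T^2)}$. At each integer time of the stage, compare each coordinate of $x-z_Q$ with the thresholds $\pm\varepsilon'j(1+\varepsilon')^i$, for $0\le i\le O(T^2)$. Pulled back by the flow, these comparisons define $O(IT^3)$ hyperplanes, and hence $O(IT^3)^K$ sign patterns. Intersect the pattern classes with the regions. Distortion between integer times is bounded, so (6) holds for a small constant $\varepsilon'$.

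*Properties of $\Pi$.* Write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$ independent of $k_0$. Within a stage, lengths change by a factor of at most $\Lambda^{1/2}$. Unless stated otherwise, quantities are evaluated at the start of the stage.

As a function of $(\mu,\mu')$, $\Pi$ is nondecreasing and homogeneous of degree one, and it lies between $\min(\mu,\mu')$ and $\max(\mu,\mu')$. Multiplying one argument by $x\ge1$ multiplies it by at least $x^{1/3}$. By monotonicity, $\Pi\le\Lambda^6$ for any two subsets of regions. Also $m(Q_0)\ge1/\Lambda$.

*(a)* Consider parts with $\Pi(S,S')\gtrsim1$ and $\mu\ge\mu'$. Taking $S'=S$ covers the size terms. One of the two parts, say $S''$, has $d(Q_0,S'')\ge d/2$. The two arguments of $\Pi(Q_0,S'')$ are then $\gtrsim d^2/\Gamma$ and $\ge\mu'/4$. If $d^2/\Gamma\ge\mu$, this gives $1\gtrsim(d^2/(\Gamma\mu))^{1/3}\,\Pi(S,S')$. In every case, therefore,
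$$\mu\gtrsim\max(1,d^2/\Gamma).\tag{11}$$

If $\sigma(S)\le d/\Gamma$, then (11) gives $m(S)\gtrsim1$. Otherwise $2m(S)\sigma(S)\ge\mu/d\gtrsim\Gamma^{-1/2}$. Now suppose $d(Q_0,S)=x\Gamma^{1/2}$ with $x\ge1$. In either case both arguments of $\Pi(Q_0,S)$ are $\gtrsim x$, so $x\lesssim1$. This proves (a) for large $k_0$.

*(b)* Here $\mu\ge\Gamma^{3/4}\Pi\ge\Gamma^{3/4}$. Since $m\sigma\le(m\cdot m\sigma^2)^{1/2}\le1$, we also have $\mu\le d+d^2/\Gamma$. Thus $d\gtrsim\Gamma^{3/4}$. By (a) and (6), $\mathrm{dist}(S',z_0)\gtrsim\Gamma^{3/4}$, which proves (b).

*(c)* Here $\mu\le\Gamma^{3/4}\Pi\lesssim\Gamma^{3/4}$, so (11) gives $d/\Gamma\lesssim\Gamma^{-1/8}$. The term is at least $1/\Lambda$, and making its frozen factor live gives an expression at most one. The frozen part therefore has diameter at most $\Lambda^2d/\Gamma\lesssim\Gamma^{-1/8}$, which proves (c).

*(d)* Let $Q\supset S$ and $Q'\supset S'$ be the parent regions, relabelled so that $\sigma(Q)\le\sigma(Q')$. Put $d_0=d(Q,Q')$. From $\Lambda^5\le\Pi(S,S')\le(d/d_0)\Pi(Q,Q')$ we get $d\ge d_0/\Lambda$. From $\Pi(S,S')\le2d^2$ we get $d\ge1$.

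If $\sigma(Q)\ge d_0/\Lambda^4$, both arguments of $\Pi(Q,Q')$ would be at most $2\Lambda^4$, a contradiction. Hence $\sigma(Q)\le d/\Lambda^3$, and (6) gives $\mathrm{dist}(S',z_Q)\ge d/2$. Throughout the stage, $S$ stays within $d\Lambda^{-5/2}$ of $z_Q$, while $S'$ stays at least $d\Lambda^{-1/2}/2$ away from it. Together with (6), this proves (d). $\blacksquare$

### C. Proof of Lemma 3

By Lemma 1, it suffices to show
$$\mathbb E_\zeta\Big[\sum w_{\mathsf T}g_{\mathsf T}-|v|^2\Big]\ge\sum w_{\mathsf T}\lambda_{\mathsf T}-O(\varepsilon).\tag{12}$$

Call a part *remote* if $\sigma(S)+j\le8\varepsilon\,\mathrm{dist}(S,c_0)$. For a factor in a remote part, all $u_i$ lie within $O(\varepsilon)$ of one unit vector that does not depend on $\zeta$. In particular $g_f\ge1-O(\varepsilon)$.

In any factor (7), the deletion rule gives $|u_i|\ge1-O(\varepsilon)$ on surviving cells. Hence
$$g_f\ge1-\gamma+\gamma|v_f|^2+4k_f-O(\varepsilon).\tag{13}$$

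The objective in (9) is continuously differentiable, with gradient $-\mathbb E_\zeta v+O(\varepsilon)$.

*Case 1: $|c_0-z_0|=r$.* By (6), every part missing the chosen shell is remote. Thus $\sum w_{\mathsf T}g_{\mathsf T}\ge1-O(\varepsilon)$ and $v=\mathbb E_\zeta v+O(\varepsilon)$.

By optimality, $\mathbb E_\zeta v$ is within $O(\varepsilon)$ of a nonnegative multiple of the outward normal. By Lemma 2(a), at least one third of $\pi$ lies within $\varepsilon r$ of $z_0$, and so is seen in the inward direction up to $O(\varepsilon)$. Hence $|v|\le1/3+O(\varepsilon)$. The left side of (12) is at least $8/9-O(\varepsilon)$, which suffices.

*Case 2: $|c_0-z_0|<r$.* Now $|\mathbb E_\zeta v|=O(\varepsilon)$, so convexity gives
$$\mathbb E_\zeta|v|^2\le\sum w_{\mathsf T}\mathrm{Var}_\zeta(v_{\mathsf T})+O(\varepsilon).$$
We bound $\mathbb E_\zeta g_{\mathsf T}-\mathrm{Var}_\zeta(v_{\mathsf T})$ below for each type of term, omitting errors of order $\varepsilon$.

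- *Size term.* Since $\sigma\ge j$, moving the query from $c_0$ to $c$ changes $u_i$ by $O(\varepsilon)$ on surviving cells. Hence $\mathrm{Var}_\zeta(v_f)\le\mathbb E_\zeta(2k_f)^2\le4\mathbb E_\zeta k_f$. By (13), the bound is $1-\gamma$.

- *Unbalanced term.* The part $S'$ is remote by Lemma 2(b) and (6). With $f=m(S)$, the bound is $\frac23+(\frac13-\frac19)\mathbb E_\zeta|v_f|^2\ge\frac23$.

- *Balanced term.* One part is remote by Lemma 2(d). With $f$ the other factor, the bound is
$$\tfrac12+\mathbb E_\zeta\big[\tfrac12g_f-\tfrac14|v_f|^2\big].$$
If $f$ is live, then $\gamma\ge1/2$, and (13) gives at least $\frac12+\frac12(1-\gamma)$. If $f$ is frozen, then $g_f=|v_f|^2$. The query is at least $\varepsilon j$ from its part with probability $1-O(\varepsilon)$. By Lemma 2(c), $\mathbb E_\zeta|v_f|^2\ge1-O(\varepsilon)$, and the bound is $3/4$.

Each bound is at least the corresponding rate in (8). $\blacksquare$

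### D. Proof of Lemma 4

*Growth in one round.* For $M_1$ cells, $(\sum m_i^\gamma)^{1/\gamma}\le M_1^{\eta/s}\sum m_i$. Also $sb+\sum_i(a_i-b)^+=a(s)$. So the factor (7) starts at
$$f\le mW^\eta e^{\eta N(a(s)/s+\varepsilon)}.$$
Cutting and updating the lengths therefore multiply a term by at most $e^{N(\chi+2\varepsilon)}$, where $\chi$ is as follows.

- For a size term, $\chi=2a(s)/s$.
- For an unbalanced term, $\chi=2a_1$.
- For a balanced term, $\chi=a_1+(h+h')/2$. Here $h=a(s)/s$ for a live factor and $h=a_1$ for a frozen one.

By (4), $a_1\le1/3-\delta$ and $h\le\min(\vartheta,1/3)-\delta$. Thus $\chi\le\lambda_{\mathsf T}-2\delta$ in all three cases. By Lemma 3, the expected smoothed maximum after probing is at most a constant times $e^{(-2\delta+O(\varepsilon))N}$ times its value before the round.

*Regrouping.* The cells with ranks in $(M',2M']$ have total mass at most $M'^{-\eta/s}(\sum m_i^\gamma)^{1/\gamma}$. We have $|\log M'-\log M|\le b_1N$ and $0\le\varphi''\le(b_1N)^{-2}$. Taylor's formula then shows that the new list has $mW^\eta\le e\cdot f$.

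The head has effective size at most $3We^{(b_0-b_1/K)N}=3e^{-4N}W$, and its mass is at most that of the whole list. Apply Jensen's inequality to the smoothed maximum of all new terms that contain a head, ignoring deletions. Its expectation is at most $N^{O(1/\varepsilon)}e^{-N}$ times the smoothed maximum before the round.

Each old term produces $O(N^2)$ new terms, which costs a factor $N^{O(1/\varepsilon)}$. For small $\varepsilon$ and large $N$, a full round therefore contracts the expected smoothed maximum by $e^{-\delta N/2}$.

*Counting.* If $\log M\ge3b_1N+(b_1N)^2$, then $s=1$ and no cell is cut. So $\log M=O(N^2)$ always. Each list has $O(N)$ children per round, and hence
$$I_{\rm new}\le I\cdot O(IT^3)^K\cdot O(N)^{D/N}e^{O(N^2)}.$$
Initially $I=O(T^2)$. Fix $J$, and take $N$ and then $D$ large. In all $J$ stages, the numbers of regions, parts and terms are then at most $e^{\varepsilon''D}$, for any prescribed $\varepsilon''>0$. In particular $I\le\Lambda$. The smoothed maximum at the end of the stage has expectation at most $e^{(\varepsilon''/\varepsilon-\delta/2)D}$.

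*Comparison with $\Phi_{\rm new}$.* Each new region lies in a list of a part and has diameter at most $W$. For a balanced pair, bound $\Lambda^{-6}(\mu\mu')^{1/2}$ by the sum of its four expressions. Every contribution to the last two entries of (5) is then dominated by a retained term, with two exceptions.

- It may descend from an expression that was below $1/\Lambda$ at the start of the stage. Such expressions are concave in the masses and have degree two in the lengths. Their final expectation is at most $e^{2\|A\|D}/\Lambda=e^{-D}$.
- It may descend from a discarded size term. The final diameter is then at most $j\Lambda$, so the expectation is at most $\Lambda^{-2}$.

The first entry of (5) has final expectation at most $e^{-D}$. Summing these bounds, with $\varepsilon''$ small, proves the lemma. $\blacksquare$

### E. Proof of Theorem 1

Run the strategy of Section IV, and let $\hat z$ be a point of a heaviest final region $Q_0$. If $\ell>R^{1/20}$ at some stage boundary, including the last, *abort*: query uniformly in the unit ball from then on, and set $\hat z=0$ and $\Phi=0$.

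By (5), every point of a heaviest region has norm at most $e^{O(T)}\ell$. The queries are within $\Gamma\ell$ of the image of such a point under the flow. The dither radius is $j\ell\ge e^{-O(T)}$. This gives the stated properties of the queries and of $\hat z$.

The initial shell of outer radius $2^i$ has mass $O(8^{-i})$, so initially $\Phi=O(\Gamma^{1/4})$. At time $T$,
$$\Pi(Q_0,Q)\ge\Gamma^{-1}m(Q_0)^{1/3}m(Q)^{2/3}d(Q_0,Q)^2.$$
Without an abort, the quantity inside the expectation in (10) is thus at most $I\Gamma\Lambda^6\Phi$. By Lemma 4, its expectation is $O(\Lambda^7\Gamma^{5/4}e^{-\delta JD/4})$. For a sufficiently large fixed $J$, this tends to zero as $D\to\infty$.

At an abort, the total mass is at most $R^{-1/10}$ times the value of $\Phi$ just before it. Mass is a martingale, so
$$\mathbb E[\nu_T(\mathbb R^K);\text{abort}]=O(J\Gamma^{1/4}R^{-1/10}).$$
Also $\mathbb E\int|x|^3d\nu_T\le e^{3\|A\|T}$. By Hölder's inequality, the contribution of aborts to (10) tends to zero. $\blacksquare$

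### F. Proof of Theorem 2

Rescale time so that $P=1$. Take $\Delta$ and a large $T$ from Theorem 1, with $\varepsilon_0$ small. A step lasts $\lfloor\Delta/\tau\rfloor$ slots, and an *epoch* lasts $T/\Delta$ steps. The *transcript* of an epoch consists of its queries and the statistics $Y$ defined below.

*The controller.* At the start of an epoch, condition on all earlier transcripts. Let $\hat x$ be the current estimate, initially zero. Put
$$\rho=\max\big\{\rho_0,(\mathbb E|x-\hat x|^3)^{1/3}\big\},\qquad \xi=(x-\hat x)/\rho,$$
where $\rho_0$ is a large constant. Let $\omega=\max(1,|\xi|/R)$ and $\xi_R=\xi/\omega$. The measure $\nu(\cdot)=\mathbb E[\omega^3;\xi_R\in\cdot\,]$ meets the hypotheses of Theorem 1, and the controller runs the corresponding strategy.

To execute a query $c$ at elapsed time $t$, it uses controllability during the first $K$ slots of the step, and then applies $u=0$. It steers so that, at the remaining times $t+s$ of the step,
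$$x=\rho\,e^{sA}(e^{tA}\xi-c)+(\text{plant noise propagated since the start of the epoch}).$$
With $G(n)=\sqrt{\min\{\tau\alpha(n-1),\theta\}}\,H(n)F$, it computes
$$Y=\sqrt{2/\Delta}\,\sum_n\mathrm{Re}\big(G(n)^Hy(n)\big)$$
over those slots. At the end of the epoch, its new estimate is the known part of the state plus $\rho\hat z$.

*Comparison with Problem 1.* We claim that for small $\tau$, and then large $\rho_0$, the following holds uniformly in $\xi$. The law of the transcript is within $R^{-4/5}$ in total variation of its law in Problem 1 with target $\xi_R$.

Couple the two transcripts step by step. Given the $G(n)$ and the states, $Y$ is Gaussian. By the law of large numbers, the partial sums of $\mathrm{Re}(G^HG)$ over a duration $s\le\Delta$ converge to $sI$, uniformly in $s$ and in probability, as $\tau\to0$. The functions $s\mapsto\mathrm{dir}(e^{sA}v)$ are uniformly Lipschitz. For these signals, the mean and covariance of $Y$ therefore converge to $\sqrt{2\Delta}\,U(v)$ and $I$, uniformly in $v$.

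The dither gives $\Pr(|e^{tA}\xi-c|<h)\le(hR)^K$ for every $h>0$. Outside this event, the effect of rounding the times vanishes as $\tau\to0$. The effects of $L$ and of the plant noise vanish in probability as $\rho_0\to\infty$. Finally, if $|\xi|>R$, replacing $\xi$ by $\xi_R$ changes each direction by at most $e^{O(T)}R^{-9/10}$. Summing over the $T/\Delta$ steps proves the claim.

*Contraction.* Split the joint law of $\xi$ and the transcript into two measures. The first is the part shared with the ideal law. The second has $\xi$-marginal at most $R^{-4/5}$ times the law of $\xi$.

For $i=1,2$, let $m_i$ be the transcript density of the $i$-th measure with respect to a common dominating measure. Let $M_i$ be the same density weighted by $|e^{TA}\xi-\hat z|^3$. With $m=m_1+m_2$ and $M=M_1+M_2$,
$$m^{1/3}M^{2/3}\le m_1^{1/3}M_1^{2/3}+m_2^{1/3}M^{2/3}+m^{1/3}M_2^{2/3}.$$
Since $|\hat z|\le R^{1/10}$, we have $|e^{TA}\xi-\hat z|\le3\omega|e^{TA}\xi_R-\hat z|$. By (10), the first summand integrates to at most $9\varepsilon_0$. Moreover,
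$$\int m_2\le R^{-4/5},\qquad \int M\le8R^{3/10},\qquad \int M_2\le8R^{-1/2}.$$
Hölder's inequality now gives, under the true law,
$$\mathbb E\Big[\mathbb E\big(|e^{TA}\xi-\hat z|^3\mid\text{transcript}\big)^{2/3}\Big]\le9\varepsilon_0+O(R^{-1/15}).$$

The new estimation error is $\rho(e^{TA}\xi-\hat z)$, plus a rounding error of size $o(1)\rho|\xi|$ as $\tau\to0$, plus noise with a finite third moment. By Minkowski's inequality, $\mathbb E\rho_{\rm next}^2\le\rho^2/2+\text{const}$. Hence $\mathbb E\rho^2$ is bounded over the epochs.

The next estimate has norm at most a constant times $\rho$. Within an epoch, the known part of the state is at most a constant times $\rho+|\hat x|$. Therefore $\sup_n\mathbb E|x(n)|^2<\infty$. $\blacksquare$

### G. Proof of Theorem 3

Choose $k$ with $P<(1+2/k)a(k)$. Put $\gamma=k/(k+2)$ and $t=n\tau$. The law of $w(0)$ dominates $f(\xi)\,d\xi$ for some bounded, compactly supported $f\ge0$ with $\int f>0$.

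Condition on $x(0)$, the other plant noises and all randomization. The bounds below are uniform in them. Let $\mathbb Q$ be the law under which the channel outputs are pure noise. Let $\mathcal L_\xi$ be the likelihood ratio of the first $n$ outputs when $w(0)=\xi$.

In one slot, the $\gamma$-th power of the likelihood ratio has conditional $\mathbb Q$-mean $\exp(-\gamma(1-\gamma)|Hs|^2)$. The input is chosen independently of the current $H$. By Jensen's inequality, the average over $H$ is at least $\exp(-\gamma(1-\gamma)|s|^2)$. Given the harvest sequence, $\mathcal L_\xi^\gamma\exp(\gamma(1-\gamma)\sum|s|^2)$ is therefore a submartingale.

By (2), $\sum|s|^2\le E(0)+\tau\sum\alpha$ on every path. A second use of Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\mathcal L_\xi^\gamma\ge e^{-\gamma(1-\gamma)(E(0)+Pt)}.\tag{14}$$

We have $x(n)=e^{(t-\tau)A}\xi-c$, where $c$ is determined by the controller's data and the conditioned variables. Let $V=1+|x(n)|^2$. In singular coordinates, $V^{-k/2}\le\prod_{i\le k}(1+x_i^2)^{-1/2}$. With $d_i=d_i(t-\tau)$, integration gives, uniformly in $c$,
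$$\int fV^{-k/2}d\xi\le\text{const}\prod_{i\le k}\frac{\log(2+d_i)}{\max(1,d_i)}=e^{-a(k)t+o(t)}.$$
Hölder's inequality gives
$$\Big(\int f\mathcal L_\xi^\gamma\, d\xi\Big)^{1/\gamma}\le\Big(\int f\mathcal L_\xi V\,d\xi\Big)\Big(\int fV^{-k/2}d\xi\Big)^{2/k}.$$
Take $\mathbb Q$-expectations, and apply Jensen's inequality and (14) on the left. This yields
$$1+\mathbb E|x(n)|^2\ge\exp\Big(t\Big[\frac{2a(k)}k-\frac{2P}{k+2}\Big]-o(t)\Big).$$
The bracket is positive by the choice of $k$. $\blacksquare$
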